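# The number of defeasible rules needed for a $k$-out-of-$n$ condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regulations often require that at least $k$ of $n$ conditions hold. We ask how many rules a single-step defeasible theory needs to express this, and whether it matters that the rules are totally ordered. Let $k\ge2$ be fixed and let $n$ grow. If failing cases are to yield no conclusion, the minimum for $k\ge3$ is $(c_k+o(1))n^{2-2/k}$, with an explicit constant $c_k$. With a total order, that is, for a decision list, the exponent lies between $k/4$ and $k/2$. For $k=2,3,4$ we determine it exactly: it is $1$, $4/3$ and $5/3$. So a total order is asymptotically free for $k\le3$ and costs a polynomial factor for every $k\ge4$. If failing cases must instead be explicitly refuted, the decision list bounds hold for every superiority order. We also obtain the asymptotic number of gates in an optimal AND-OR-AND circuit for each fixed threshold $k\ge3$.

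*Keywords:* Defeasible Logic, Decision Lists, Threshold Functions

## 1 Introduction

Johnston and Governatori (2003) study the induction of small defeasible theories from precedents. Their theories are single-step, meaning that every premise is checked directly against the facts, and their datasets may record that a case has no conclusion. They make two observations in passing. The first is that their algorithm, HeRO, seems to lose nothing by considering only totally ordered superiority relations. The second concerns a welfare benefit (Bench-Capon 1993) that requires contributions in four of the last five years. HeRO does not recover this condition, and they attribute this in part to the awkwardness of counting in defeasible logic.

Together these observations raise a question. How many rules does a counting condition need, and how much of that cost is due to the total order?

The obvious theory for "at least $k$ of $n$" has a rule for each largest failing case, and so has order $n^{k-1}$ rules when $k$ is fixed. We show that a totally ordered theory can manage with $O(n^{k/2})$ rules, but that its exponent must grow linearly with $k$. A partially ordered theory that withholds its conclusion in failing cases needs only $o(n^2)$ rules, whatever the fixed $k$, and we find its minimum size up to a factor $1+o(1)$. The two sizes first differ asymptotically at $k=4$, where they have orders $n^{5/3}$ and $n^{3/2}$. For $k\ge5$ we determine the exponent for total orders only to within a factor of two.

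## 2 Defeasible Logic and Counting Conditions

We begin with an example. The theory in Figure 1 concludes $a$ when at least three of $x_1,\dots,x_4$ hold. If at most one condition fails, each defeater is overridden by an applicable rule. If two or more fail, some defeater survives and nothing is concluded.

| Rules | Defeater | Superiority |
|---|---|---|
| $r_1: x_1,x_2\Rightarrow a$ and $r_2: x_3,x_4\Rightarrow a$ | $d_1:\ \rightsquigarrow\neg a$ | $r_1,r_2\succ d_1$ |
| $r_3: x_1,x_3\Rightarrow a$ and $r_4: x_2,x_4\Rightarrow a$ | $d_2:\ \rightsquigarrow\neg a$ | $r_3,r_4\succ d_2$ |

*Figure 1: A Theory for Three out of Four*

Let $V=\{1,\dots,n\}$ and $1\le k\le n$. A *case* is a set $X\subseteq V$. Its facts are $x_i$ for $i\in X$ and $\neg x_i$ for $i\notin X$.

A *theory* is a finite set of labelled rules with a strict partial order $\succ$, and its *size* is the number of rules. A rule is either *defeasible* ($\Rightarrow$) or a *defeater* ($\rightsquigarrow$). Its conclusion is $a$ or $\neg a$, and its premises are a consistent set of literals over $x_1,\dots,x_n$. We write the premises as a pair $(K,S)$ with $K\subseteq S\subseteq V$, standing for
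$$\{x_i: i\in K\}\cup\{\neg x_i: i\notin S\}.$$
Thus the rule *applies* to $X$ exactly when $K\subseteq X\subseteq S$.

A rule is *beaten* on $X$ if some superior defeasible rule with the opposite conclusion applies to $X$. The theory *proves* a literal on $X$ if some defeasible rule for that literal applies, and every applicable rule for its complement is beaten. This is the single-step proof mechanism of Johnston and Governatori (2003).

We consider two datasets. Both contain every case, and both require $a$ to be proved when $|X|\ge k$. When $|X|<k$:

- the *closed dataset* requires $\neg a$ to be proved;
- the *open dataset* requires the outcome $?a$, meaning that neither literal is proved.

A theory *describes* a dataset if it meets all these requirements. Let $P(n,k)$ be the least size of a theory describing the open dataset.

A *decision list* (Rivest 1987) is a sequence of rules $(K,S)$, each marked *accept* or *reject*. It is a *$k$-list* on $V$ if some rule applies to each $X\subseteq V$, and the first such rule accepts exactly when $|X|\ge k$. Let $L(n,k)$ be the least length of a $k$-list. To *restrict* a list to $U\subseteq V$, delete the rules with $K\not\subseteq U$ and replace each $S$ by $S\cap U$. The result is a $k$-list on $U$. In asymptotic statements $k$ is fixed, and constants may depend on it.

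**Theorem 1** *(a) A smallest theory describing the closed dataset has $L(n,k)$ rules, and may be taken totally ordered.*

*(b) A smallest totally ordered theory describing the open dataset has $L(n,k)$ or $L(n,k)-1$ rules. In particular $P(n,k)\le L(n,k)$.*

*(c) $L(n,k)=L(n,n+1-k)$.*

**Proof.** Given a $k$-list, make earlier rules superior to later ones and turn accepting rules into defeasible rules for $a$. Turn rejecting rules into defeasible rules for $\neg a$ in (a), and into defeaters for $\neg a$ in (b). This gives the upper bounds.

Suppose that a theory describes the closed dataset. Extending $\succ$ to a total order preserves every proof. The strongest applicable defeasible rule then has the correct conclusion, since it cannot be beaten. So the defeasible rules form a $k$-list, proving (a).

Suppose that a totally ordered theory describes the open dataset. Discard the defeaters for $a$, which play no part in proving $a$. Now $a$ is proved exactly when there is a strongest applicable rule and it concludes $a$. Appending the rejecting rule $(\emptyset,V)$ gives a $k$-list, proving (b).

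For (c), negate every premise and exchange accept with reject. □

So total orders lose nothing on the closed dataset. On the open dataset their cost is measured by $L(n,k)/P(n,k)$.

## 3 Complexity of Counting Conditions

This section contains the lower bounds. We first allow any superiority order. For $k\ge3$ put
$$c_k=\frac{k}{2(k-1)}\left(\frac{2}{(k-2)!}\right)^{1/k}.$$
This is the minimum of $1/(2z)+z^{k-1}/(k-1)!$ over $z>0$, attained at $z_k=((k-2)!/2)^{1/k}$. Substituting $u=zn^{2/k}$ gives
$$\min_{1\le u\le n}\left\{\frac{n^2}{2u}+\binom{u}{k-1}\right\}=(c_k+o(1))\,n^{2-2/k},\tag{1}$$
and $u=\lceil z_kn^{2/k}\rceil$ attains this value asymptotically.

**Theorem 2** *We have $P(n,2)\ge n-1$. For fixed $k\ge3$, $P(n,k)\ge(c_k-o(1))n^{2-2/k}$.*

**Proof.** Take a theory of size $s$ describing the open dataset, and add a defeater for $\neg a$ that has no premises and is inferior to every other rule. This does not change where $a$ is proved. Now every case with $|X|<k$ has an applicable, unbeaten rule for $\neg a$. Choose one and call it the *objection* to $X$.

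Let $m$ rules have $|K|\ge2$, and choose a pair from each such $K$. These pairs form a graph on $V$ with at most $m$ edges. Let $U$ be a largest independent set, of size $u$. Turán's theorem (Turán 1941) gives $u\ge n^2/(2m+n)$. Every rule that applies to a subset of $U$ has $|K|\le1$.

Distinct $(k-1)$-subsets $X,X'$ of $U$ have distinct objections. Indeed, a common objection would apply to $X\cup X'$, which has at least $k$ elements, so some rule $(K,S)$ would beat it there. Since $|K|\le1$, the set $K$ lies in $X$ or in $X'$. The objection would then be beaten on that case too, a contradiction.

None of these objections is among the $m$ rules, so
$$s+1\ \ge\ m+\binom u{k-1}\ \ge\ \frac{n^2}{2u}-\frac n2+\binom u{k-1}.$$
For $k\ge3$ apply (1). For $k=2$ combine the first inequality with $u\ge n-m$. □

For lists we look below the threshold, and ask when a small set first becomes part of a rejected case. Fix a $k$-list and an integer $1\le j\le k-1$. A rule $(K,S)$ *reaches* a $j$-set $A$ if $A\subseteq S$ and $|K\setminus A|<k-j$. Any rule that applies to $A$ reaches it. The first rule that reaches $A$ is said to *own* $A$.

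**Lemma 3** *Suppose that $(K,S)$ owns $A_1,\dots,A_t$, where $t\ge1$, and that $X=K\cup A_1\cup\dots\cup A_t$ has at least $k$ elements. Then some rule $(K',S')$ has $K'\subseteq X$ and $|K'\setminus A_i|\ge k-j$ for every $i$.*

**Proof.** The rule $(K,S)$ applies to $K\cup A_1$, which has fewer than $k$ elements. Every rule that applies to this case reaches $A_1$. Hence $(K,S)$ is the first to apply, and it rejects.

It also applies to $X$, which must be accepted. So an earlier rule $(K',S')$ applies to $X$. That rule reaches no $A_i$, although $A_i\subseteq S'$. □

**Theorem 4** *For all $2\le k\le n$, $L(n,k)\ge(n/k)^{k/4}$. For fixed $k\ge2$,*
$$L(n,k)=\Omega\big(n^{\lfloor(k+1)^2/4\rfloor/k}\big).$$

**Proof.** Take a $k$-list of length $s$. Put $j=\lceil k/2\rceil$ and $q=k+1-j$, so that $j,q\ge k/2$ and $q\ge2$. From every $K$ with $|K|\ge q$ choose a $q$-subset. Call $U\subseteq V$ *free* if it contains no chosen subset. We claim that a free set of size $u$ forces
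$$s\ge\binom uj\Big/\binom{k-1}j.\tag{2}$$

Restrict the list to $U$, so that every rule has $|K|\le k-j$. Let $A_1,\dots,A_t$ be all the sets owned by a rule $(K,S)$, and suppose that their union has at least $k$ elements. The set $K'$ given by Lemma 3 has at most $k-j$ elements, and at least $k-j$ outside each $A_i$. It therefore has exactly $k-j$ elements and misses every $A_i$. Thus $K'\subseteq K\setminus A_1$, contradicting $|K\setminus A_1|<k-j$. So each rule owns at most $\binom{k-1}j$ sets, and (2) follows.

For the first bound, suppose that $s<(n/k)^{k/4}$ and let $u=\lfloor\sqrt{nk}\rfloor\ge k$. A uniformly random $u$-set contains a given $q$-set with probability at most $(u/n)^q\le(k/n)^{k/4}$, so some $u$-set is free. Since $u>\sqrt{nk}-1\ge(k-1)\sqrt{n/k}$, inequality (2) gives
$$s\ge\big(u/(k-1)\big)^j\ge(n/k)^{k/4},$$
a contradiction.

For the second bound we use the deletion method of Spencer (1972). For large $n$, Theorems 1 and 2 give $s\ge n/2$. Keep each element independently with probability $p=(n/(2s))^{1/(q-1)}$, and then delete an element from each chosen subset that survives. The result is free and has expected size at least $pn-sp^q=pn/2$. So there is a free set of size
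$$u=\Omega\big((n^q/s)^{1/(q-1)}\big).$$
We have $s=\Omega(u^j)$, by (2) if $u\ge j$ and trivially otherwise. As $j+q-1=k$, this rearranges to $s=\Omega(n^{jq/k})$. Finally, $jq=\lfloor(k+1)^2/4\rfloor$. □

At $k=4$ this gives $\Omega(n^{3/2})$, which is no more than Theorem 2. The true exponent needs a finer count of the pairs that each rule owns.

**Theorem 5** $L(n,4)=\Omega(n^{5/3})$.

**Proof.** Take a $4$-list of length $s$. A rejecting rule with $|K|\ge4$ is never the first to apply, and can be deleted. In an accepting rule with $|K|>4$ we may replace $K$ by any four of its elements. So assume that $|K|\le4$ throughout.

Put $d=8s/n$. By Theorem 4, $d\ge1$ for large $n$. At most $n/2$ elements belong to $K$ for more than $d$ rules. Restrict the list to the set $U$ of the remaining elements.

Call a set *special* if it is contained in $K$ for some rule of the restricted list, and *ordinary* otherwise. There are at most $6s$ special pairs, and each element lies in at most $3d$ special triples.

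Take $j=2$. The owner $(K,S)$ of a pair $A$ has either $K\subseteq A$ or $K\setminus A=\{y\}$ for some $y$. We count the ordinary pairs of each kind.

*Pairs with $K\subseteq A$.* Fix a rule, and let $G$ be the graph of ordinary pairs of this kind that it owns. If $G$ had disjoint edges $A,A'$, Lemma 3 would give $K'\subseteq A\cup A'$ with $|K'\setminus A|\ge2$, making $A'$ special. So the edges of $G$ form a triangle or a star.

In a star, apply Lemma 3 to any three edges. The set $K'$ lies in their union and has two elements outside each edge, so it contains all three leaves. Every triple of leaves is therefore special. A star with $\ell\ge3$ leaves thus has $\binom{\ell-1}2\le3d$. Summing over the rules, there are $O(s\sqrt d)$ pairs of this kind.

*Pairs with $K\setminus A=\{y\}$.* Fix $y$. Let $H$ be the graph on $U\setminus\{y\}$ in which $vv'$ is an edge when $\{y,v,v'\}$ is special. It has at most $3d$ edges, none of which is an ordinary pair. Put $w(v)=1+\deg_H(v)$. The sum of $w$ over the non-isolated vertices is at most $12d$.

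Fix one of the at most $d$ rules with $y\in K$. Let $G$ be the set of ordinary pairs $A$ that it owns with $K\setminus A=\{y\}$. We claim:

> $(*)$ For distinct $A,A'\in G$, some edge of $H$ joins $A\setminus A'$ to $A'\setminus A$.

Lemma 3 gives $K'\subseteq\{y\}\cup A\cup A'$ with at least two elements outside each of $A$ and $A'$. So $K'$ meets both $A'\setminus A$ and $A\setminus A'$. It also contains $y$, since otherwise it would contain the ordinary pair $A'$. This proves $(*)$.

We now use the random ordering proof of the Caro–Wei bound (see Alon & Spencer 2016). Give the vertices independent uniform labels $\xi_v\in[0,1]$, and let $I$ consist of those whose label exceeds the labels of all their neighbours in $H$. The set $I$ is independent, so by $(*)$ it contains at most one member of $G$.

Let $\{v,v'\}\in G$, and condition on $\xi_v$ and $\xi_{v'}$. These two vertices are not adjacent, and $\min(\xi_v,\xi_{v'})\ge\xi_v\xi_{v'}$, so both lie in $I$ with probability at least $\xi_v^{\deg_H v}\,\xi_{v'}^{\deg_H v'}$. Taking expectations and summing gives
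$$\sum_{\{v,v'\}\in G}\frac1{w(v)w(v')}\le1.\tag{3}$$

Still with $y$ fixed, divide the pairs $\{v,v'\}$ into three classes.

- $w(v)w(v')\le\sqrt d$. By (3), each rule contributes at most $\sqrt d$ such pairs.
- $w(v)w(v')>\sqrt d$ and one vertex, say $v'$, is isolated in $H$. Then $w(v)>\sqrt d\ge1$, which leaves at most $12\sqrt d$ choices of $v$. By $(*)$, each $v$ has at most one isolated partner in $G$. So each rule contributes at most $12\sqrt d$ such pairs.
- $w(v)w(v')>\sqrt d$ and neither vertex is isolated. There are at most $(12d)^2/\sqrt d$ such pairs in all of $U\setminus\{y\}$.

Each $y$ therefore accounts for $O(d^{3/2})$ pairs.

Adding the counts and using $s=nd/8$, we obtain
$$\binom{|U|}2\le6s+O(s\sqrt d)+O(nd^{3/2})=O(nd^{3/2}).$$
Since $|U|\ge n/2$, we have $d=\Omega(n^{2/3})$, and so $s=\Omega(n^{5/3})$. □

The linear growth of the exponent persists when the order is close to total. The *width* of a theory is the largest number of pairwise incomparable rules.

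**Theorem 6** *For $2\le k\le n$, a theory of size $s$ and width $w$ that describes the open dataset has $s+1\ge L(n,k)^{1/w}\ge(n/k)^{k/(4w)}$.*

**Proof.** Discard the defeaters for $a$. By transitivity, $a$ is now proved exactly when some rule applies and all maximal applicable rules conclude $a$.

By Dilworth's theorem (Dilworth 1950) the rules can be partitioned into at most $w$ chains. Whether $a$ is proved depends only on the strongest applicable rule in each chain. List each chain from strongest to weakest, ending with a premise-free entry that stands for "none applies".

For each choice of one entry per chain with jointly consistent premises, form a rule having all those premises. Order these rules lexicographically. The first one that applies to a case identifies the strongest applicable entry of every chain, so the rules can be marked to form a $k$-list. Its length is at most $(s+1)^w$. Now apply Theorem 4. □

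## 4 New Constructions

We first match Theorem 2. Its proof suggests the construction: use rules with two premises that form disjoint cliques, and let the defeaters share them.

**Theorem 7** *For fixed $k\ge3$, $P(n,k)=(c_k+o(1))n^{2-2/k}$.*

**Proof.** Divide $V$ into $u=\lceil z_kn^{2/k}\rceil$ blocks whose sizes differ by at most one. Take the rule $\emptyset\Rightarrow a$, and a *pair rule* $x_v,x_{v'}\Rightarrow a$ for each pair inside a block. There are at most $n^2/(2u)$ pair rules.

A *plan* is obtained by choosing $c$ blocks, where $1\le c\le k-1$, calling them *cells*, and performing $k-1-c$ splits. A split divides one cell into two, possibly empty, according to one binary digit of its elements. Thus a plan partitions its blocks into $k-1$ cells. There are $\binom u{k-1}$ plans with $c=k-1$, and $O(u^{k-2}\log^kn)=o(u^{k-1})$ others.

For each plan take a defeater for $\neg a$ with premises $(\emptyset,S)$, where $S$ is the union of its blocks. Make it inferior to exactly those pair rules that lie inside one of its cells. There are no other superiorities. By (1), the theory has the required size.

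Suppose that $|X|\ge k$. If the defeater of a plan applies, two elements of $X$ share a cell, so the defeater is beaten. Hence $a$ is proved.

Suppose that $|X|<k$, and extend $X$ to a $(k-1)$-set $X^*$. Start with the $c$ blocks that meet $X^*$. While some cell contains two elements of $X^*$, split it at a digit where they differ. After $k-1-c$ splits, every cell contains exactly one element of $X^*$. The defeater of this plan applies to $X$ and is unbeaten. There are no defeasible rules for $\neg a$, so the outcome is $?a$. □

For total orders we move a cut through $V$ from right to left. Rejecting rules count the elements on its left, and accepting rules count those on its right, so each rule has to name only about half of a case. Define two groups of rules.

- $\mathrm{Rej}(t,i)$ consists of the rejecting rules $(\emptyset,I\cup\{t+1,\dots,n\})$ with $I\subseteq\{1,\dots,t\}$ and $|I|\le i$. One of them applies exactly when at most $i$ elements of $X$ are $\le t$.
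- $\mathrm{Acc}(t,i)$ consists of the accepting rules $(K,V)$ with $K\subseteq\{t+1,\dots,n\}$ and $|K|=i$. One of them applies exactly when at least $i$ elements of $X$ are $>t$.

Figure 2 arranges these groups into a list.

```
set h = floor(k/2), b = ceil(sqrt(n))
for t = n down to 0
    append Rej(t, h-1), then Acc(t, k-h)
    if k is odd and b divides t
        append Rej(t, h), then Acc(t, h)
delete each accepting rule whose K contains
    the K of an earlier accepting rule
```
*Figure 2: The Moving Cut Construction*

**Theorem 8** *For fixed $k\ge2$, $L(n,k)=O(n^{k/2})$.*

**Proof.** The deleted rules are never the first to apply, so we may check correctness before the deletion. The group $\mathrm{Rej}(0,h-1)$ applies to every case. Consider the first group that applies to $X$.

- It is $\mathrm{Rej}(t,h-1)$. If $t=n$ then $|X|<h$. Otherwise $\mathrm{Acc}(t+1,k-h)$ did not apply, so $|X|\le(h-1)+1+(k-h-1)<k$.
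- It is $\mathrm{Acc}(t,k-h)$. Since $\mathrm{Rej}(t,h-1)$ did not apply, $|X|\ge h+(k-h)=k$.
- It is $\mathrm{Rej}(t,h)$, with $k=2h+1$. Since $\mathrm{Acc}(t,h+1)$ did not apply, $|X|\le2h$.
- It is $\mathrm{Acc}(t,h)$, with $k=2h+1$. Since $\mathrm{Rej}(t,h)$ did not apply, $|X|\ge2h+1$.

So the list is a $k$-list. The groups $\mathrm{Rej}(t,h-1)$ contain $O(n^h)$ rules in total, and at most $\binom nh$ accepting rules with $|K|=h$ survive. This settles even $k$.

For odd $k$, the groups $\mathrm{Rej}(t,h)$ contribute $O(n^{h+1}/b)$ rules. Consider an accepting rule with $|K|=h+1$, and let $v<v'$ be the two least elements of $K$. It occurs only at stages $t<v$. If $v'-v\ge b$, some multiple $t'$ of $b$ satisfies $v\le t'<v'$. Then $K\setminus\{v\}$ occurs earlier, in $\mathrm{Acc}(t',h)$, and the rule is deleted. So only $O(n^hb)$ such rules survive. Both contributions are $O(n^{h+1/2})$. □

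For the smallest thresholds the lower bounds can be met.

**Theorem 9** *We have $L(n,2)=n+O(1)$, $L(n,3)=(c_3+o(1))n^{4/3}$ and $L(n,4)=\Theta(n^{5/3})$.*

**Proof.** The lower bounds follow from Theorems 1, 2 and 5.

For $k=2$, reject by $(\emptyset,\{v\})$ for each $v$, and then accept everything.

For $k=3$, take the $u$ blocks of Theorem 7 and use four groups of rules.

1. For each block $B$, a $3$-list on $B$ from Theorem 8. Its rules have $S\subseteq B$, so it decides exactly the subsets of $B$. These lists have $O(u(n/u)^{3/2})=O(n^{7/6})$ rules in total.
2. Accept by $(A,V)$ for each pair $A$ inside a block. A case accepted here also has an element outside that block.
3. Reject by $(\emptyset,B\cup B')$ for each two blocks. A case rejected here has at most one element in each.
4. Accept everything. All cases of size at most two have already been decided.

The length is at most $n^2/(2u)+\binom u2+O(n^{7/6})$, and (1) applies.

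For $k=4$ we may assume, by restriction, that $n=b^3$ with $b\ge3$. Divide $V$ into $b$ *large blocks*, and each of these into $b$ *small blocks* of size $b$. Use the list in Figure 3.

| Group | Mark | Rules | Number |
|---|---|---|---|
| 1 | reject | $(\emptyset,Z)$, $Z$ a triple inside a small block | $O(b^5)$ |
| 2 | accept | $(Z,V)$, $Z$ a triple inside a small block | $O(b^5)$ |
| 3 | reject | $(\emptyset,B\cup\{v\})$, $B$ a small block, $v\in V$ | $O(b^5)$ |
| 4 | accept | $(A,V)$, $A$ a pair inside a small block | $O(b^4)$ |
| 5 | reject | $(\emptyset,S)$, $S$ a union of three small blocks, two of which share a large block | $O(b^5)$ |
| 6 | accept | $(A,V)$, $A$ a pair inside a large block | $O(b^5)$ |
| 7 | reject | $(\emptyset,S)$, $S$ a union of three large blocks | $O(b^3)$ |
| 8 | accept | $(\emptyset,V)$ | $1$ |

*Figure 3: A List for Four out of $n$*

Every rejected case has at most three elements. This is clear for group 1. A case rejected by group 3 has passed group 2, so it has at most two elements in $B$. A case rejected by group 5 has at most one element in each small block, by group 4. A case rejected by group 7 has at most one in each large block, by group 6.

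Every accepted case has at least four elements. A case accepted by group 2 properly contains $Z$, by group 1. A case accepted by group 4 has two elements inside a small block and, by group 3, at least two outside it. A case of size at most three that passes group 4 is rejected by group 5 if two of its elements share a large block, and by group 5 or 7 otherwise. So groups 6 and 8 accept no such case.

The length is $O(b^5)=O(n^{5/3})$. □

The welfare condition can also be read as "fewer than two years missed". By Theorem 1(c), counting failures instead of successes makes no difference to lists. For partial orders the difference is large. The upper bound below generalises Figure 1, and is the random colouring construction of Khasin (1969) written as a theory.

**Theorem 10** *For fixed $k\ge2$, $P(n,n+1-k)=\Theta(\log n)$.*

**Proof.** A random colouring of $V$ with $k$ colours gives a fixed $k$-set all $k$ colours with probability $k!/k^k$. By a union bound, there are $O(\log n)$ colourings such that every $k$-set receives all colours under one of them.

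For each colouring take a premise-free defeater for $\neg a$. Make it inferior to the $k$ rules $\{x_v:v\in C\}\Rightarrow a$, where $C$ runs over the colour classes. If fewer than $k$ conditions fail, each colouring has a class without failures, and $a$ is proved. Otherwise some colouring has a failure in every class, and the outcome is $?a$.

Conversely, take a theory of size $s$ with $n>2\cdot3^s$. Some three variables occur in the same way (positively, negatively or not at all) in every rule. Whatever the other variables are, the same rules apply whether one or two of these three hold. For $n>k$, we can make exactly $n-k-1$ other variables true. The two cases then lie on opposite sides of the threshold, so the theory does not describe the dataset. □

Theorems 7 and 10 use some defeaters with equal premises and different labels. This is inessential. Replace each such defeater by two copies with the same superiors, one with an extra premise $x_v$ and the other with $\neg x_v$. Here $x_v$ is a variable absent from its premises, chosen differently for defeaters with equal premises. For large $n$ there are enough such variables, and the asymptotic sizes are unchanged.

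## 5 Comparison with Other Approaches

Table 1 collects the exponents of $n$. The direct encoding has one rejecting rule for each $(k-1)$-set.

| Threshold | Direct encoding | Total order | Partial order, open dataset |
|---|---|---|---|
| $2$ | $1$ | $1$ | $1$ |
| $3$ | $2$ | $4/3$ | $4/3$ |
| $4$ | $3$ | $5/3$ | $3/2$ |
| $5$ | $4$ | between $9/5$ and $5/2$ | $8/5$ |
| $k$ | $k-1$ | between $\lfloor(k+1)^2/4\rfloor/k$ and $k/2$ | $2-2/k$ |

*Table 1: Exponents for a Fixed Threshold*

The ratio $L(n,k)/P(n,k)$ therefore tends to $1$ for $k=2,3$, and is $\Theta(n^{1/6})$ for $k=4$. For $k\ge5$ it is $\Omega(n^{\lfloor(k-3)^2/4\rfloor/k})$. For "$n-1$ out of $n$" the gap is exponential, with $n+O(1)$ rules against $\Theta(\log n)$. These losses affect any algorithm that outputs totally ordered single-step theories. They are consistent with the experiments of Johnston and Governatori (2003), whose datasets have binary conclusions.

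Antoniou, Billington, Governatori and Maher (2001) show how to eliminate the superiority relation altogether. Their transformation introduces new atoms and chains of rules, so it leaves the single-step setting. Auxiliary variables likewise underlie the short SAT encodings of cardinality constraints (Krapivin, Przybocki & Subercaseaux 2026).

The length of decision lists of conjunctions has been studied by Krause (2005), who compares them with threshold circuits, and by Rossman (2020), who bounds their shrinkage under random restrictions. We know of no earlier determination of this length for a fixed threshold $k\ge3$. The division of a case into two halves in Theorem 8 is in the spirit of the meet-in-the-middle method of Horowitz and Sahni (1974).

The closest work to Theorem 7 concerns depth-three circuits. Khasin (1969) and Radhakrishnan (1994) study OR-AND-OR formulas for small thresholds, which is the orientation dual to Theorem 10. Gurumukhani, Künnemann and Paturi (2024) relate thresholds to Turán problems under a bound on clause width. Lecomte and Ramakrishnan (2026) give depth-three circuits of size $2^{O(\sqrt n)}$ for all symmetric functions, which is optimal for majority. The union argument in Theorem 2 is a top-down argument of the kind used by Håstad, Jukna and Pudlák (1995). For a fixed threshold and the AND-OR-AND orientation, our results give the exact asymptotics.

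**Corollary 11** *For fixed $k\ge3$, a smallest unbounded fan-in AND-OR-AND circuit over literals that computes "at least $k$ of $n$" has $(c_k+o(1))n^{2-2/k}$ gates.*

**Proof.** Given a circuit, add $O(n)$ gates so that literals feed only bottom AND gates. Make each satisfiable bottom gate a defeasible rule for $a$. Make each OR gate a premise-free defeater for $\neg a$, inferior to the rules that feed it. With the rule $\emptyset\Rightarrow a$ added, this describes the open dataset, so Theorem 2 applies.

Conversely, take the theory of Theorem 7 and use an AND gate for each pair rule. For each defeater use an OR gate, fed by its superior pair rules and by the variables outside its blocks. The output is the AND of these OR gates. □

## 6 Future Work

The exponent of $L(n,k)$ remains open for $k\ge5$. At $k=4$ neither Theorem 4 nor Theorem 8 is sharp, so both may admit improvement. We also do not know whether theories of bounded width can approach the bound of Theorem 6. On the practical side, our partially ordered theories have only two levels of priority, which may make them a manageable search space for an induction algorithm.

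## 7 Conclusions

In single-step defeasible logic, the cost of a fixed threshold $k$ depends on what is required in failing cases. If they must be refuted, the exponent of the number of rules grows linearly with $k$, and a total order is as good as any other. If they need only remain unproved, $\Theta(n^{2-2/k})$ rules are necessary and sufficient, and from $k=4$ onwards no totally ordered theory attains this size.
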